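# Differential positivity without a spectral gap: a comparison principle for oscillatory media

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hyperbolic limit cycle is differentially positive in its basin of attraction. When copies of the cycle are coupled by diffusion on $\mathbb R^d$, the spectral gap behind this result closes. We show that differential positivity survives, provided that the homogeneous oscillation is diffusively stable. The result holds for initial states that are pointwise close to the cycle and have a small phase gradient; the phase itself may be unbounded. On these states the flow is Lipschitz in the supremum norm, uniformly in time, and its linearization preserves a uniformly solid cone field. Moreover, the Koopman phases of any two such solutions obey the maximum principle up to a small additive constant that does not grow with time. No sign condition is imposed on the kinetics.

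## I. Introduction

A system is differentially positive when its linearization preserves a field of cones [1]. Mauroy, Forni and Sepulchre [2] asked how restrictive this property is. Using Koopman eigenfunctions, they constructed a cone field in the basin of a hyperbolic limit cycle, and they later treated one-dimensional normally hyperbolic attractors [3]. Both constructions need a gap between the dominant direction and all the others.

That gap is lost when many oscillators interact. In a medium of size $N$ it is of order $N^{-2}$, and in an unbounded medium it vanishes. Cone fields are available for networks of phase oscillators with attractive coupling, whose linearization has a sign structure [4], [5]. General oscillators have no such structure. Their phase formally obeys a viscous Hamilton–Jacobi equation [6], which has a comparison principle. However, the neglected terms violate that principle, and their effect could accumulate over time.

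This paper shows that it does not accumulate. We consider a reaction–diffusion system on $\mathbb R^d$ with a diffusively stable homogeneous oscillation. Any two solutions that start within $\delta$ of the cycle, with phase gradients at most $\delta\ll1$, satisfy for all $t\ge0$

$$\sup_x(\theta_1-\theta_2)(t)\le\sup_x(\theta_1-\theta_2)(0)+C\delta,\qquad \|q_1(t)-q_2(t)\|_\infty\le C\|q_1(0)-q_2(0)\|_\infty .$$

Here $\theta_i$ is the Koopman phase of $q_i$. A converse theorem for differential positivity follows.

The closest results on extended systems concern modulated wave trains on the line. The phase equation is justified on long finite time intervals in [7]. Global results with decay rates are obtained in [8]–[10] for bounded phase modulations. The stability of shock-type solutions is left open in [8], and wavenumber offsets are left open in [10]. Those works compare a solution with a modulated wave, whereas our estimates compare two arbitrary solutions of the class, in any dimension. To our knowledge, neither estimate was known. On the other hand, we give no decay rates, and our class contains only wave trains of small wavenumber.

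Section II fixes the setting. Section III gives the comparison principle, and Section IV the converse result. Examples are in Section V. All proofs are collected in the appendix.

## II. A brief look at oscillatory media and differential positivity

### A. Media and prolonged dynamics

We study

$$\Sigma:\qquad \partial_tq=D\Delta q+f(q),\qquad q(x,t)\in\mathbb R^n,\quad x\in\mathbb R^d .$$

The map $f$ is smooth, and the eigenvalues of the real matrix $D$ have positive real part. The state space $\mathcal X$ consists of the bounded uniformly continuous functions, with the supremum norm $\|\cdot\|$. We write $\psi^t$ for the semiflow. Its differential $\partial\psi^t(q)$ solves the prolonged equation $\partial_tw=D\Delta w+\partial f(q)w$.

Suppose that $\dot z=f(z)$ has a hyperbolic stable limit cycle $\Gamma=\{\gamma(t)\}$, with minimal period normalized to $1$. For $\mu\ge0$, let $S(\mu)$ be the monodromy matrix of

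$$\dot v=(\partial f(\gamma(t))-\mu D)v .$$

It governs perturbations of the homogeneous oscillation with wavenumber $\sqrt\mu$. The following hypothesis is assumed throughout, unless stated otherwise.

**(H) Diffusive stability.** The spectral radius of $S(\mu)$ is less than $1$ for every $\mu>0$. The simple eigenvalue that equals $1$ at $\mu=0$ has negative derivative there.

### B. Koopman phase

Near $\Gamma$, the kinetics has a smooth Koopman eigenfunction $e^{2\pi i\Theta}$, where $\Theta$ takes values in $\mathbb R/\mathbb Z$ and satisfies $\partial\Theta\,f=1$ and $\Theta(\gamma(t))=t$. A *phase* of a solution $q$ that stays near $\Gamma$ is a continuous real lift $\theta(x,t)$ of $\Theta(q(x,t))$.

**Definition 1 (Cohesive states).** The set $\mathcal C_\delta$ consists of the states $q\in\mathcal X$ such that $\|q-\gamma\circ u\|<\delta$ for some $\delta$-Lipschitz function $u:\mathbb R^d\to\mathbb R$. ◇

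This set is open. The function $u$ need not be bounded or have any prescribed behavior at infinity.

### C. Differential positivity

**Definition 2.** Let $\Omega\subset\mathcal X$ be forward invariant. The system $\Sigma$ is *differentially positive* on $\Omega$ if there are closed, convex, pointed cones $\mathcal K(q)\subset\mathcal X$, with nonempty interior, such that

$$\partial\psi^t(q)\mathcal K(q)\subseteq\mathcal K(\psi^t(q))\qquad(q\in\Omega,\ t\ge0).\quad ◇$$

## III. From the Koopman phase to a comparison principle

We compare one solution with a whole family of space-time translates of another. The translations lie on a hyperboloid.

**Proposition 1.** There are $M,C,\delta_*>0$ with the following property. Let $\delta\le\delta_*$ and $\varepsilon=M\delta$. Let $q_1,q_2$ be solutions starting in $\mathcal C_\delta$, with phases $\theta_1,\theta_2$. Assume that one of the following holds for all $x$ at time $0$:

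- **(A)** $\theta_1\le\theta_2+\delta$, in which case we set $\sigma=1$;
- **(B)** $|q_1-q_2|+|\theta_1-\theta_2|\le\sigma\delta$, for some $\sigma\in(0,1]$.

Then both solutions remain in $\mathcal C_{C\delta}$ for all time, and

$$\theta_2\Big(x+\xi,\ t+\varepsilon\sqrt{\sigma^2+|\xi|^2}\Big)>\theta_1(x,t)\qquad(x,\xi\in\mathbb R^d,\ t\ge2).\tag{1}$$

In case (B), moreover, $\|q_1(t)-q_2(t)\|\le C\sigma\delta$ for all $t\ge0$. ◇

The mechanism is as follows. Where (1) is nearly an equality, the level sets of $\theta_1$ are nearly tangent to the hyperboloid. This fixes the local wavevector, so both solutions are close to one plane wave. The linearization at a plane wave has an approximate mean value formula with positive weights. Its error is superlinear in the gap in (1), and a concave bound on the ratio of neighboring gaps absorbs that error.

**Theorem 1 (Comparison principle).** Under (H), there are $\delta_0,C>0$ such that, for $\delta\le\delta_0$, any two solutions starting in $\mathcal C_\delta$ exist globally and satisfy, for all $t\ge0$:

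- (a) $q_i(t)\in\mathcal C_{C\delta}$;
- (b) $\sup_x(\theta_1-\theta_2)(x,t)\le\sup_x(\theta_1-\theta_2)(x,0)+C\delta$, for any choice of phases;
- (c) $\|q_1(t)-q_2(t)\|\le C\|q_1(0)-q_2(0)\|$. ◇

Statement (b) is one-sided: $\theta_1-\theta_2$ may be unbounded below. Statement (c) makes every solution in the class Lyapunov stable under bounded perturbations, whatever shocks or wavenumber offsets it contains. Both statements apply to periodic boxes, with constants independent of the size of the box.

**Remark 1.** The additive constant in (b) cannot be removed in general. Indeed $\partial_t\theta=1+\partial\Theta(q)D\Delta q$. If $D$ does not preserve the tangent spaces of the isochrons along $\Gamma$, two states with equal phases can separate at once. ◇

## IV. Converse result for differential positivity

Let $\mathcal K_0(z)\subset\mathbb R^n$ be closed, convex, pointed cones, defined for $z$ near $\Gamma$, each containing a ball of a fixed radius $r_0$ about $f(z)$. The Koopman cones of [2] are of this kind. So are the cones $\{v:\partial\Theta(z)v\ge c|v|\}$ for small $c$. We define

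$$\mathcal K(q)=\big\{w\in\mathcal X:\ (\partial\psi^t(q)w)(x)\in\mathcal K_0\big(\psi^t(q)(x)\big)\ \text{for all }x\text{ and all }t\ge0\big\}.\tag{2}$$

Invariance is built into this formula. The question is whether these cones have any interior.

**Theorem 2 (Converse result).** Under (H), there are $\delta_1,r>0$ such that $\Sigma$ is differentially positive on $\Omega=\bigcup_{t\ge0}\psi^t(\mathcal C_{\delta_1})$ with respect to (2). Each cone $\mathcal K(q)$ contains the ball of radius $r$ about $f\circ q$.

Conversely, without assuming (H), if (2) contains a ball about $f\circ q$ at the homogeneous state $q\equiv\gamma(0)$, then every $S(\mu)$ has spectral radius at most $1$. ◇

Thus (H) is sharp up to marginal cases.

**Remark 2.** We do not assert strict differential positivity. There is no uniform rate of projective contraction on $\mathbb R^d$, because perturbations of long wavelength decay arbitrarily slowly. ◇

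## V. Examples

### A. Nearly equal diffusivities

If $D=d_0I$, then $S(\mu)=e^{-d_0\mu}S(0)$, so (H) holds for every hyperbolic stable limit cycle. The condition is open in $D$: use perturbation theory for bounded $\mu$ and an energy estimate for large $\mu$. Both theorems therefore apply to every such cycle, the Van der Pol cycle for instance, when $D$ is close enough to a positive multiple of the identity.

### B. The complex Ginzburg–Landau equation

Consider $\partial_tA=A-(1+ic_2)|A|^2A+(1+ic_1)\Delta A$ with $c_2\neq0$. The exponents of the oscillation $A=e^{-ic_2t}$ solve

$$\lambda^2+2(1+\mu)\lambda+2(1+c_1c_2)\mu+(1+c_1^2)\mu^2=0 .$$

Hence (H) is the classical condition $1+c_1c_2>0$, and both theorems hold throughout that range. For $1+c_1c_2<0$, the conclusion of Theorem 2 fails.

## VI. Conclusion

The differential positivity of a limit cycle extends to cohesive states of a diffusively stable medium, although no spectral gap remains. The Koopman phase orders the solutions for all time, up to a fixed small error. The proof uses arbitrarily small spatial translations, so it does not cover lattices of oscillators. That case is left open.

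## Appendix

Several ingredients are adapted from elsewhere. Comparison with translates comes from the sliding method [13] and the doubling of variables [14]. Cones of log-Lipschitz functions are familiar from transfer operators [15]. The compactness arguments follow [16], the determinant construction is standard in Floquet theory [17], and the saddle-point estimate is of the kind used for signed convolution powers [18].

### A. Conventions

We modify $f$ away from $\Gamma$ so that it is bounded with all its derivatives. The solutions under study never reach the modified region.

We use three standard facts about $\partial_tw=D\Delta w+Aw$ with bounded $A$ [19]:

- The kernel of $e^{tD\Delta}$ has Gaussian bounds.
- Solutions grow at most exponentially in time in the norms $\sup_xe^{-b|x-x_0|}|w|$, $0\le b\le1$.
- Interior estimates hold, of all orders when the derivatives of $A$ are bounded.

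In particular, if $q(t_0)\in\mathcal C_\delta$, comparison with a homogeneous solution gives

$$|q(x,t)-\gamma(\theta(x_0,t_0)+t-t_0)|\le C_T\,\delta\,e^{|x-x_0|}\qquad(0\le t-t_0\le T).\tag{3}$$

For small $p\in\mathbb R^d$ there are plane waves $\gamma_p(t+p\cdot x)$, where $\gamma_p$ has period $T_p$; see [11]. Indeed, the profile equation is

$$\gamma_p'=v,\qquad |p|^2v'=D^{-1}(v-f(\gamma_p)).$$

Its critical manifold $v=f(\gamma_p)$ is normally hyperbolic. By Fenichel's theorem [12], it persists with reduced field $f+O(|p|^2)$, and so does the hyperbolic cycle. Thus $T_p\to1$ and $\gamma_p\to\gamma$ locally in any fixed $C^k$ as $p\to0$.

The plane wave is invariant under the lattice $\Lambda_p$ of translations

$$\hat h=(j,\ mT_p-p\cdot j),\qquad h=(j,m)\in\mathbb Z^d\times\mathbb Z .$$

Its linearized operator, for a phase offset $s$, is

$$\mathcal L_p=\partial_t-D\Delta-\partial f(\gamma_p(t+p\cdot x+s)).$$

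All estimates below are uniform in $s$.

Until the end of the proof of Proposition 1, **the initial data are placed at $t=-2$**. Write $X=(x,t)$ and

$$Q_L(X)=\{(x',t'):|x'-x|\le L,\ t-L\le t'\le t\},$$

$$E_p(X)=\min_s\ \sup_{Q_1(X)}|q(x',t')-\gamma_p(t'+p\cdot x'+s)|.$$

We call $q$ *$\varepsilon$-cohesive up to $T$* if $E_0\le\varepsilon$ for $-1\le t\le T$. For small $\varepsilon$, the derivatives of $q$ are then bounded at these times, and

$$\operatorname{dist}(q,\Gamma)+|\nabla q|+|\partial_tq-f(q)|+|\nabla\theta|+|\partial_t\theta-1|\le C\varepsilon.\tag{4}$$

By (3), such a solution is $C\varepsilon$-cohesive up to $T+1$. Also by (3), data in $\mathcal C_\delta$ give a solution that is $C_T\delta$-cohesive up to $T$.

The curves $\gamma_p$ are uniformly embedded. Optimal offsets on overlapping cylinders therefore differ by $O(E_p)$ modulo $T_p$. Chaining cylinders along the segment $[X,X']$, with $s$ optimal at $X$, gives

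$$|q(X')-\gamma_p(t'+p\cdot x'+s)|\le C(1+|X'-X|)\sup_{[X,X']}E_p.\tag{5}$$

### B. The phase controls the state

**Lemma 1.** Suppose that $\mathcal L_0w=0$ for $t\le0$ and $|w|\le C(1+|X|)$. Then $w=(b_0+b\cdot x)\gamma'(t+s)$ for some constants $b_0$ and $b$.

*Proof.* Pair $w(\cdot,t)$ with a test function whose Fourier transform is smooth and compactly supported away from $0$. Transport the test function $m$ periods backward by the adjoint equation. By (H), it decays exponentially in $m$ in every Schwartz seminorm. The pairing therefore vanishes.

It follows that $w(\cdot,t)$ is a polynomial, hence affine. Its coefficients solve $\dot v=\partial f(\gamma)v$ and grow at most linearly as $t\to-\infty$. By hyperbolicity, they are multiples of $\gamma'$. ∎

Set $L_0=d+3$.

**Lemma 2.** There are $L>L_0$, $C$ and $\varepsilon_0>0$ such that, for $\varepsilon_0$-cohesive solutions $q,\tilde q$, for $|p|\le\varepsilon_0$ and for $t\ge L$,

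$$|q-\tilde q|(X)\le\tfrac12\sup_{Q_L(X)}|q-\tilde q|+C\inf_{Q_{L_0}(X)}|\theta-\tilde\theta|,\tag{6}$$

$$E_p(X)\le\tfrac12\sup_{Q_L(X)}E_p+C\sum_{i=1}^d\inf_{Q_{L_0}(X)}|\partial_i\theta-p_i\partial_t\theta|.\tag{7}$$

Moreover, for each $\eta>0$ there are $b\in(0,\eta]$ and $C_\eta$ with the following property for all sufficiently small $p$. The solution of $\mathcal L_pw=0$ with data $|w(x,t_1)|\le e^{b|x-x_0|}$ satisfies

$$|w(x,t)|\le C_\eta\, e^{b|x-x_0|+\eta(t-t_1)}\qquad(t\ge t_1).\tag{8}$$

*Proof.* Suppose that (6) fails with $L=C=j$ and $\varepsilon_0=j^{-2}$ for every large $j$. Center at $X$, and let $m_j=\sup_{Q_j}|q-\tilde q|$, which is bounded. At some point of $Q_{L_0}$ the phases differ by at most $m_j/j$. Along a subsequence, both solutions therefore converge locally to the same homogeneous oscillation.

The functions $(q-\tilde q)/m_j$ then converge along a further subsequence to a bounded solution of $\mathcal L_0w=0$ on $t\le0$, with $|w(0)|\ge\frac12$. By Lemma 1, $w=b_0\gamma'$. The bound on the phases forces $b_0=0$, a contradiction.

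Suppose that (7) fails in the same way, and let $m_j=\sup_{Q_j}E_p\to0$. Subtract from $q$ the wave that is optimal at the center, and divide by $m_j$. By (5) and Lemma 1, a subsequence converges in $C^1_{\rm loc}$ to $(b_0+b\cdot x)\gamma'$.

The operator $\partial_i-p_i\partial_t$ annihilates the phase of the wave, so $(\partial_i\theta-p_i\partial_t\theta)/m_j\to b_i$. The failure of (7) gives $b=0$. Changing the offset by $b_0m_j$ now shows that $E_p=o(m_j)$ at the center. This contradicts $E_p>m_j/2$.

For (8), fix $\eta'>0$. The same compactness argument gives $L'\ge1$ such that, for small $p$,

$$|w(x,t)-w(x,t-1)|\le\eta'\sup_{Q_{L'}(x,t)}|w| .$$

Put $b=\min(\eta,1/L')$, and let $m(t)$ be the supremum of $e^{-b|x-x_0|}|w|$ over the times $[t_1,t]$. Then $m(t)\le m(t-1)+e\,\eta'm(t)$ for $t\ge t_1+L'+1$. Taking $\eta'$ small proves (8). ∎

We will use (6) and (7) through the following observation.

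**Iteration.** Let $m\ge0$ be bounded on $0\le t\le t_1$. Let $B(X)=B_0e^{\lambda|X-X_0|}$, where $\lambda\ge0$ and $e^{2\lambda L}\le\frac32$. Suppose that $m\le B$ for $t\le L$, and that

$$m(X)\le\tfrac12\sup_{Q_L(X)}m+B(X)\qquad(t\ge L).$$

Then $\sup(m/B)\le\frac34\sup(m/B)+1$, so $m\le4B$.

### C. A mean value formula near plane waves

**Lemma 3.** There are $c,C,\eta_0>0$ and, for small $p$, real sequences $\alpha_p$ on $\mathbb Z^{d+1}$ such that

$$|\alpha_p(h)|\le Ce^{-c|h|},\qquad\sum_h\alpha_p(h)=0,\qquad\sum_h\alpha_p(h)(1-\cos\zeta\cdot h)\ge c|\zeta|^2\tag{9}$$

for $\zeta\in[-\pi,\pi]^{d+1}$. The drift $v_p=\sum\alpha_p(h)h$ tends to $(0,-1)$ as $p\to0$. If $w$ is continuous, and $w$ and $\mathcal L_pw$ are $O(e^{\eta_0|X|})$ on $\mathbb R^{d+1}$, then

$$\Big|\sum_h\alpha_p(h)\,w(X+\hat h)\Big|\le C\sup_Ye^{-\eta_0|Y|}|\mathcal L_pw(X+Y)|.\tag{10}$$

*Proof.* Translate so that $s=0$. Let $G$ be the forward fundamental solution of $\partial_t+1-D\Delta$. It is integrable against an exponential weight. With $A_p=\partial f(\gamma_p)$, we have

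$$w-G*((I+A_p)w)=G*\mathcal L_pw .$$

Use the coordinates $(x,(t+p\cdot x)/T_p)$, in which $\Lambda_p$ is $\mathbb Z^{d+1}$. Regard $w$ as a sequence with values in $\mathcal Y=L^\infty([0,1)^{d+1};\mathbb C^n)$. The left side is then a convolution with an exponentially decaying operator kernel.

Write $I-H_p(\zeta)$ for its symbol, that is, its action on functions with $w(X+\hat h)=e^{i\zeta\cdot h}w(X)$. The symbol is periodic and analytic in a fixed strip. It is norm continuous in $p$, because linear changes of variables act continuously on weighted $L^1$ kernels, after slightly reducing the weight.

For real $\zeta$, the operators $H_0(\zeta)$ map the unit ball into one equicontinuous family. Let $P$ be the finite-rank projection that averages over a sufficiently fine grid. Then $\|(I-P)H_p(\zeta)\|\le\frac12$ for small $p$ and for $\zeta$ in a smaller strip. Set $J=(I-(I-P)H_p)^{-1}$, so that

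$$I-H_p=(I-PH_pJ)\,J^{-1}.$$

Define

$$F_p(\zeta)=\det\big((I-PH_pJ)|_{\operatorname{ran}P}\big).$$

This function is analytic and periodic, has real Fourier coefficients, and is continuous in $p$. It vanishes exactly where $I-H_p$ has a kernel. By Cramer's rule, $F_p\,(I-H_p)^{-1}$ is analytic and uniformly bounded in the strip. Its Fourier coefficients therefore decay exponentially. This proves (10) whenever $\sum\alpha_p(h)e^{i\zeta\cdot h}$ is $F_p$ times a uniformly bounded periodic analytic function.

We have $F_p(0)=0$, because $\gamma_p'$ solves the linearized equation. By Lemma 1, $F_0$ has no other zero on the real torus, and the kernel at $\zeta=0$ is spanned by $\gamma'$.

The derivative of $I-H_0$ in the last variable at $0$ maps $\gamma'$ outside the range of $I-H_0(0)$. Otherwise there would be a solution of the form $\lfloor t\rfloor\gamma'(t)$ plus a periodic function, contrary to Lemma 1. Up to invertible analytic factors, $I-H_0$ is the direct sum of the finite matrix above and an identity. Hence the zero of $F_0$ is simple in the last variable.

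Multiply all $F_p$ by one real constant so that the Fourier coefficients $a_0(j,m)$ of $F_0$ satisfy $\sum a_0m=-1$. By (H), the critical Floquet exponent at wavevector $k$ is $\lambda(k)=-d_*|k|^2+O(|k|^4)$, with $d_*>0$. The corresponding Floquet solution gives

$$\sum a_0(j,m)\,e^{ik\cdot j+\lambda(k)m}=0 .$$

Expanding in $k$ yields $\sum a_0j=0$ and $\frac12\sum a_0(k\cdot j)^2=d_*|k|^2$.

Now define $\alpha_p$ by

$$\sum_h\alpha_p(h)e^{i\zeta\cdot h}=F_p(\zeta)-M_1F_p(\zeta)F_p(-\zeta).$$

For $p=0$, the last sum in (9) equals $-\operatorname{Re}F_0+M_1|F_0|^2$. The quadratic part of the first term is positive on spatial frequencies, and that of the second is $M_1\zeta_{d+1}^2$. Their sum is positive definite for large $M_1$, which gives (9) near $0$. Increasing $M_1$ gives (9) on the rest of the torus.

Changing $p$ alters that sum by $o(1)|\zeta|^2$, so (9) persists for small $p$. The added term does not change first moments, so $v_0=(0,-1)$. ∎

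**Lemma 4.** There are $\eta,\kappa,C>0$ and $\beta\in(0,\frac18]$ with the following property. For all small $p$ and small $w_0>0$, put $\ell=\kappa\log(1/w_0)$. There is a probability $\pi$ on $\mathbb Z^{d+1}$ such that:

1. On its support, $|\hat h|\le2\ell$, the time component of $\hat h$ is at most $-\ell/2$, and $e^{\eta|\hat h|}\le w_0^{-1/4}$.
2. For every signed coordinate vector $e$,
$$\sum_h(\pi(h-e)-C\pi(h))_+\,e^{\eta|\hat h|}\le Cw_0^{2\beta}.$$
3. Suppose that $w$ is continuous and, for all $Y\in\mathbb R^{d+1}$,
$$|w(X_0+Y)|\le Bw_0e^{\eta|Y|},\qquad|\mathcal L_pw(X_0+Y)|\le Bw_0^{3/2}e^{\eta|Y|}.$$
Then, for $|X-X_0|\le5$,
$$\Big|w(X)-\sum_h\pi(h)\,w(X+\hat h)\Big|\le CBw_0^{1+2\beta}.$$

*Proof.* Let $K_\ell$ be the convolution exponential of $\ell\alpha_p$. It is real and has total mass $1$. Put $\Psi(z)=\sum\alpha_p(h)e^{z\cdot h}$. By (9), for small real $z$,

$$\operatorname{Re}\Psi(z+i\zeta)\le\Psi(z)-\tfrac c2|\zeta|^2,$$

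and the Hessian of $\Psi$ is uniformly positive definite. Fourier inversion gives

$$K_\ell(h)=\frac{e^{\ell\Psi(z)-z\cdot h}}{(2\pi)^{d+1}}\int e^{\ell(\Psi(z+i\zeta)-\Psi(z))-i\zeta\cdot h}\,d\zeta.\tag{11}$$

Fix a small $\rho\le\frac14$. If $|h-\ell v_p|\le2\rho\ell$, choose $z$ with $\nabla\Psi(z)=h/\ell$, and rescale $\zeta$ by $\ell^{-1/2}$. By dominated convergence, the integral is asymptotic to a positive Gaussian integral, uniformly in $z$ and $p$.

For large $\ell$, the number $K_\ell(h)$ is therefore positive and comparable to $\ell^{-(d+1)/2}e^{-\ell\Psi^*(h/\ell)}$, where $\Psi^*$ is the local Legendre transform. Since $\nabla\Psi^*=z$ is bounded, the values of $K_\ell$ at neighboring points of this ball have bounded ratio.

If $|h-\ell v_p|>\rho\ell$, take $z$ in the direction of $h-\ell v_p$, with fixed length small compared with $\rho$. Since $\Psi(z)\le v_p\cdot z+C|z|^2$, formula (11) gives $|K_\ell(h)|\le e^{-c'|h-\ell v_p|}$. For small $\eta<\eta_0$, it follows that

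$$\sum_{|h-\ell v_p|>\rho\ell}|K_\ell(h)|\,e^{\eta|\hat h|}\le Ce^{-c''\ell}.\tag{12}$$

Let $\pi$ be the normalized restriction of $K_\ell$ to $|h-\ell v_p|\le\rho\ell$. Statement 1 holds for small $\kappa$. Statement 2 follows from the ratio bound and (12), with $2\beta=\min(\frac14,c''\kappa)$.

For statement 3, differentiate $\sum K_\ell(h)w(X+\hat h)$ in $\ell$. Use (10) and the elementary bound $\sum|K_\ell(h)|e^{\eta|\hat h|}\le e^{C\ell}$. Integrating from $0$ gives

$$\Big|w(X)-\sum_hK_\ell(h)\,w(X+\hat h)\Big|\le CBe^{C\ell}w_0^{3/2}.$$

Choose $\kappa$ so that $e^{C\ell}\le w_0^{-1/4}$, and use (12) to replace $K_\ell$ by $\pi$. ∎

### D. Proof of Proposition 1

For $\xi\in\mathbb R^d$, set

$$\tau=\tau(\xi)=\varepsilon\sqrt{\sigma^2+|\xi|^2},\qquad\Xi=(\xi,\tau),\qquad p=-\nabla\tau(\xi),\qquad\nu=\min(\varepsilon,\tau).$$

Note that $|p|\le\varepsilon$. For $t\ge0$, define the normalized difference and the normalized gap:

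$$w(X)=\frac{q_2(X+\Xi)-q_1(X)}{\nu},\qquad W(X)=\frac{\theta_2(X+\Xi)-\theta_1(X)}{\nu}.$$

The *age* of $X$ is $t+\tau$. Two points are *neighbors* if they differ by $\hat e\in\Lambda_p$, where $e$ is a signed coordinate vector. With a small constant $a>0$, put

$$\Phi(u)=u\big(1+2a-a\min(1,u)^\beta\big),$$

so that $(1+a)u\le\Phi(u)\le(1+2a)u$. Consider the following property.

**P(T).** For every $\xi$, we have $W>0$ at all points of age at most $T$, and $W(X')\le\Phi(W(X))$ for any two such points that are neighbors.

**Claim.** Fix $C_1$. There is $a>0$ such that the following holds for large $M$, and then small $\varepsilon$. Suppose that $q_1,q_2$ are $C_1\varepsilon$-cohesive up to $T$ and that P(T) holds. In case (B), suppose that it holds for both orders of the pair. Then P(T+1) holds.

The constants are chosen in the order $a,w_*,T_0,M,\varepsilon$. They do not depend on $T$, $\sigma$, $\xi$ or the solutions. Both solutions are $C\varepsilon$-cohesive up to $T+1$, and all values of $w$ and $W$ below are taken at points of age at most $T+1$.

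**Step 1: early times.** Fix any $T_1$. For $t\le T_1$, estimates (3) and (4) give

$$\nu W(X)=\tau\,(1+O(\varepsilon))+O_{T_1}(\delta|\xi|)+(\theta_2-\theta_1)(X).$$

In both cases (A) and (B), the last term is at least $-C_{T_1}\sigma\delta$, and it changes by at most $C_{T_1}\sigma\delta$ between neighbors. Also $\delta(\sigma+|\xi|)\le2\tau/M$. For large $M$ and small $\varepsilon$, we conclude that

$$W(X)\ge\tfrac12,\qquad W(X')\le(1+a)W(X)\tag{13}$$

for points $X$, and neighbors $X'$, with times at most $T_1$. Steps 2 and 3 use this only with $T_1=L$.

**Step 2: coarse bounds.** We show that

$$|w|\le C(1+|W|),\qquad|W(X)-W(X')|\le C(1+|X-X'|),\tag{14}$$

with $C$ independent of $M$. If $\nu=\varepsilon$, this follows from (4).

If $\nu<\varepsilon$, we are in case (B). In that case P(T) with $\xi=0$, for both orders, gives $|\theta_1-\theta_2|\le2\varepsilon\sigma$ for $1\le t\le T$. For $t\le L$, the states and phases differ by at most $C_L\sigma\delta\le\varepsilon\sigma$. Iterating (6) with $\lambda=0$ yields

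$$|q_1-q_2|+|\theta_1-\theta_2|\le C\varepsilon\sigma\tag{15}$$

up to time $T$. The estimate extends to $T+1$ by the linear growth bound. Translation by $\Xi$ changes $q_2$ and $\theta_2$ by $O(\tau)$. Since $\nu=\tau$, both $w$ and $W$ are bounded, and (14) follows.

Now fix $\xi$, a point $X$, and a point $X'$ that is either $X$ or a neighbor of $X$. We must prove

$$W(X)>0,\qquad W(X')\le\Phi(W(X)).\tag{16}$$

Let $X_0=(x_0,t_0)=X-2(0,T_p)$. By Step 1 with $T_1=T_0+5$, we may assume that $t_0\ge T_0$, where $T_0\ge L+10$ will be fixed in Step 4. The point $X_0$ has age at most $T$, so $w_0:=W(X_0)>0$. Let $t_1$ be the later of the times of $X$ and $X'$.

**Step 3: small gaps.** We find $w_*>0$ such that (16) holds when $w_0\le w_*$.

*Size of the difference.* Any point $Z\in X_0+\Lambda_p$ with nonnegative time and age at most $T$ is joined to $X_0$ by a path of $O(|Z-X_0|)$ neighbors of the same kind. Hence P(T) gives

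$$W(Z)\le w_0e^{\lambda|Z-X_0|},\qquad\lambda=C_0a,\tag{17}$$

where $C_0$ depends only on $d$. Taking $Z$ below $X_0$ with time in $[0,2]$, and using (13), we obtain

$$w_0e^{\lambda t_0}\ge\tfrac12.\tag{18}$$

Every cylinder $Q_{L_0}$ with top time in $[L,t_1]$ contains such a lattice point $Z$, with time at least $1$. For times at most $L$, estimates (13) and (14) bound $|w|$ by a constant times the value of $W$ at a nearby lattice point. For small $a$, iteration of (6) therefore gives

$$|w(X_0+Y)|\le Cw_0e^{\lambda|Y|}\tag{19}$$

on the slab $0\le t\le t_1$.

*Closeness to a plane wave.* Let $Z$ have time at least $1$ and age at most $T$. Put $r=\nu/\varepsilon$, and consider

$$g(\xi')=\theta_2(Z+\Xi)-\theta_1\big(Z+\Xi-(\xi',\tau(\xi'))\big),\qquad|\xi'-\xi|\le r/2 .$$

Property P(T), applied with $\xi'$, shows that $g>0$. The Hessian of $g$ is bounded by $C/r$, and $g(\xi)\le rW(Z)$. If $W(Z)\le1$, Taylor's formula at distance $\frac r2\sqrt{W(Z)}$ gives

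$$|\nabla\theta_1-p\,\partial_t\theta_1|(Z)=|\nabla g(\xi)|\le C\sqrt{W(Z)} .$$

For $W(Z)>1$ this bound is trivial.

Insert it, with (17), into (7) and iterate. The bound required for $t\le L$ follows from (13) and (17), because $E_p$ is bounded. We find that $E_p(X_0+Y)\le Cw_0^{1/2}e^{\lambda|Y|}$ for the solution $q_1$. By (5), there is a single offset $s$ such that

$$|q_1-\gamma_p(t+p\cdot x+s)|\le C_aw_0^{1/2}e^{2\lambda|Y|}\tag{20}$$

at all points $X_0+Y$ of the slab. The equation for the difference $w$, together with (19) and (20), gives

$$|\mathcal L_pw|\le C_aw_0^{3/2}e^{3\lambda|Y|}.$$

*The mean value formula.* Extend $w$ to $t>t_1$ as the solution of $\mathcal L_pw=0$. Multiply it by a smooth function of time that vanishes for $t\le0$ and equals $1$ for $t\ge1$. By (18) and (19), the cutoff error is also at most $Cw_0^{3/2}e^{3\lambda|Y|}$.

Take $\eta$ from Lemma 4, and take $b$ from (8) applied with $\eta/2$. Fix $a$ so small that

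$$e^{2\lambda L}\le\tfrac32,\qquad3\lambda\le\eta,\qquad\lambda\le b,\qquad4\kappa\lambda\le1 .$$

The extended function then satisfies the hypotheses of Lemma 4, with $B=C_a$.

For small $w_0$, (18) gives $t_0\ge3\ell$. The points $X_0+\hat h$ with $h\in\operatorname{supp}\pi$, and the lattice points within three steps of them, thus have times in $[1,t_0]$. Property P(T) applies to them, and $W\le Cw_0^{3/4}<1$ there.

At these points the phase difference $\nu W$ is small. It is also small at $X_0$, $X$ and $X'$, by (14). There is therefore no integer ambiguity in expanding $\Theta$. The plane wave takes a single value $z_*$ on $X_0+\Lambda_p$, so (19) and (20) give, at all these points,

$$W=\partial\Theta(z_*)\,w+O(w_0^{5/4}).$$

Lemma 4 now yields

$$W(Z)=\sum_h\pi(h)\,W(Z+\hat h)+O(w_0^{1+2\beta})\qquad(Z=X_0,X,X').\tag{21}$$

Let $m$ and $m'$ be the sums in (21) for $X$ and $X'$. By P(T), they are comparable to the sum for $X_0$, hence to $w_0$. In particular $W(X)>0$ for small $w_0$.

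*The concavity gain.* Let $X'$ be a neighbor of $X$, and put

$$V=\sum_h\pi(h)\,|W(X+\hat h)-m| .$$

Statement 2 of Lemma 4 and (17) give $|m'-m|\le CV+O(w_0^{1+2\beta})$. If $CV\le am/2$, then (21) gives $W(X')\le(1+a)W(X)$ for small $w_0$, as required.

Otherwise $V/m$ is bounded below by a constant depending on $a$. For $u\ge0$,

$$u^{1+\beta}-1-(1+\beta)(u-1)\ge c\min(|u-1|,|u-1|^2).$$

Apply this with $u=W(X+\hat h)/m$ and average. The result is

$$\sum_h\pi(h)\,W(X+\hat h)^{1+\beta}\ge(1+c_a)\,m^{1+\beta}$$

for some $c_a>0$. Using P(T) once more,

$$m'\le\sum_h\pi(h)\,\Phi(W(X+\hat h))\le\Phi(m)-ac_am^{1+\beta}.$$

The gain is of order $w_0^{1+\beta}$, while the errors in (21) are of order $w_0^{1+2\beta}$. Since $\Phi$ is Lipschitz, (16) follows for all $w_0$ below a fixed $w_*$.

**Step 4: the remaining gaps.** We show that (16) holds for $w_0\ge w_*$, if $T_0$ is large and $\varepsilon$ is small. Otherwise there is a sequence of counterexamples with $t_0\to\infty$ and $\varepsilon\to0$, all satisfying (14) with the same constant.

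If $w_0\to\infty$ along a subsequence, then $W(X)/w_0$ and $W(X')/w_0$ tend to $1$ by (14). This gives (16). We may thus assume that $w_0$ converges to a positive limit.

Center at $(x_0,t_1)$. By (14), a subsequence of the functions $w$ converges to a solution of $\mathcal L_0w=0$ on $t\le0$ with at most linear growth. By Lemma 1, $W\to b_0+b\cdot x$ locally uniformly. Since $W>0$ at time $t_0$ for every $x$, we have $b=0$. Again both ratios tend to $1$, a contradiction.

This fixes $T_0$. We then choose $M$ as in Step 1, and finally $\varepsilon$. The Claim is proved.

**Step 5: induction.** First take $q_1=q_2=q$ with equal phases, in case (A). Suppose that $q$ is $\varepsilon_0$-cohesive up to $T$ and that P(T) holds. Taking $\xi=\pm e_i$ gives

$$|\theta(x+e_i,t)-\theta(x,t)|\le4\varepsilon\qquad(0\le t\le T-1).$$

By the mean value theorem, each infimum in (7) with $p=0$ is at most $4\varepsilon$. For $t\le L$ we have $E_0\le C_L\delta\le\varepsilon$. Iteration shows that $q$ is $C_1\varepsilon$-cohesive up to $T$, where $C_1$ depends only on Lemma 2. We use this $C_1$ in the Claim.

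Property P(0) is vacuous, and $q$ is $C_1\varepsilon$-cohesive up to $0$. Suppose that both statements hold at $T$. The Claim gives P(T+1). For small $\varepsilon$, the solution is $\varepsilon_0$-cohesive up to $T+1$, and the preceding paragraph improves this to $C_1\varepsilon$. Hence every solution starting in $\mathcal C_\delta$ is $C_1\varepsilon$-cohesive for all time. By (3) and (4), it remains in $\mathcal C_{C\delta}$.

For a general pair, cohesion is now known, and the Claim gives P(T) for every $T$. In case (B), the induction runs for both orders at once. This proves (1), after restoring the time origin. The derivation of (15) applies throughout case (B) and proves the last assertion. ∎

### E. Proof of Theorem 1

Statement (a) is Proposition 1 with $q_1=q_2$. Together with (3), it gives

$$\theta(x,t+s)=\theta(x,t)+s+O(\delta)\qquad(t\ge0,\ 0\le s\le2).\tag{22}$$

For (b), we may assume that the initial supremum is finite. Write it as $k+s$, with $k\in\mathbb Z$ and $s\in[0,1)$. Consider the solution $q_2(\cdot,t+s)$ with the phase $\theta_2(\cdot,t+s)+k$. By (a) and (22), it satisfies hypothesis (A) together with $q_1$, with $\delta$ replaced by $C\delta$. Inequality (1) at $\xi=0$ and (22) give (b) for $t\ge2$. For $t\le2$, (22) suffices.

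For (c), suppose that the initial distance is small and nonzero. Choose phases that differ initially by at most $C\|q_1(0)-q_2(0)\|$. Apply case (B) with $\delta=\delta_*$ and $\sigma=C'\|q_1(0)-q_2(0)\|/\delta_*$. If the initial distance exceeds a fixed positive number, (c) follows from (a). ∎

### F. Proof of Theorem 2

By Theorem 1(c), $\|\partial\psi^t(q)\|\le C$ for all $q\in\mathcal C_{\delta_0}$ and $t\ge0$. By Theorem 1(a), $\Omega\subset\mathcal C_{C\delta_1}\subset\mathcal C_{\delta_0}$ for small $\delta_1$.

Let $q\in\Omega$ and $q(t)=\psi^t(q)$. We claim that

$$\|\partial\psi^t(q)(f\circ q)-f\circ q(t)\|\le C\delta_1\qquad(t\ge0).\tag{23}$$

For $t\le1$, this follows from (3) and the weighted linear bound, since the left side vanishes for a homogeneous solution. For $t\ge1$, (4) gives $\partial_tq=f\circ q(t)+O(\delta_1)$, and $\partial_tq$ solves the prolonged equation exactly. The error at time $1$ is transported by $\partial\psi^{t-1}$, which is uniformly bounded. This proves (23).

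If $\|w-f\circ q\|\le r$, then $\|\partial\psi^t(q)w-f\circ q(t)\|\le C(r+\delta_1)$ for all $t$. For small $r$ and $\delta_1$ this is at most $r_0$, so $w\in\mathcal K(q)$. The cones (2) are closed, convex and pointed because the cones $\mathcal K_0$ are. They are invariant by the chain rule.

For the converse, take $q\equiv\gamma(0)$ and $w=\gamma'(0)\pm v\cos(k\cdot x)$ with $v$ small. Evaluating (2) at $x=0$ and at integer times $m$ gives

$$\gamma'(0)\pm S(|k|^2)^mv\in\mathcal K_0(\gamma(0)).$$

This cone is closed and pointed, so the sequence $S(|k|^2)^mv$ is bounded. ∎
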